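# An exact PCA-based scheme for combinatorial optimization with correlated data and perturbed means

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the exact minimization of expected cost plus variance, or plus standard deviation, over a family of 0–1 vectors. The covariance matrix may have any rank and any sign pattern. We assume that the mean costs carry a Gaussian perturbation, and that a solution of prescribed weight can be found in pseudo-polynomial time, as for paths in acyclic graphs, spanning trees and (with randomization) perfect matchings. We branch on the leading principal components and on some random linear forms, whose number is an explicit function of the discarded eigenvalues. With high probability, repeated linearization then finds the optimum of the perturbed instance. For $m$ variables, variances at most one, unit noise and polynomially bounded means, the running time is $2^{\tilde O(m^{1/2})}$ for the mean plus the standard deviation, and $2^{\tilde O(m^{1/3})}$ for the mean plus $1/m$ times the variance. Under the randomized Exponential Time Hypothesis, both exponents are optimal for acyclic shortest paths and for assignments, and the unperturbed problems require exponential time. The main tool is an isolation theorem that bounds the geometric size of the whole set of near-optimal solutions.

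**Keywords:** Correlated data, mean–risk optimization, ellipsoidal uncertainty, principal component analysis, smoothed analysis, isolation lemma

## 1 Introduction

When costs are correlated, the risk of a solution depends on every pair of its elements, and problems as simple as the shortest path become hard. A natural response is to keep only a few directions of the covariance matrix. Rostami, Desaulniers, Errico and Lodi (2018) did so using principal component analysis (PCA). They bounded the loss in terms of the first discarded eigenvalue. Their experiments showed more than this bound predicts: at most ten components recovered every known optimum of their full-rank routing instances. They proposed, as future work, an exact method that would join PCA with polyhedral approximation.

This paper asks how many directions an *exact* method needs. In the worst case, even very small eigenvalues can encode a hard problem. We show that a spectral answer exists once the mean costs contain noise, as they do when they are estimated from data.

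Let $\mathcal F\subseteq\{0,1\}^m$ be nonempty, and let $n\le m$ bound the number of ones in its members. Let $\mu$ be the vector of mean costs. Let $\mathcal C$ be their covariance matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m\ge0$ and orthonormal eigenvectors $v_1,\dots,v_m$. For a risk factor $\delta>0$ and $q\in\{1,2\}$, we consider

$$
\text{MR:}\qquad \min_{x\in\mathcal F}\ f(x)=\mu^Tx+\delta\,(x^T\mathcal Cx)^{1/q}. \tag{1}
$$

We use the smoothed model of Spielman and Teng (2004), with noise on the means only. An adversary fixes $\mathcal F$, $\mathcal C$, $\delta$, $\bar\mu$ and a matrix $\Sigma\succeq\sigma^2I$. Then

$$
\mu\sim N(\bar\mu,\Sigma) \tag{2}
$$

is drawn, and MR must be solved exactly for this $\mu$. The algorithm does not see $\bar\mu$. It is given $\sigma$ and a bound on the magnitude of the data,

$$
L\ge\max\{4,\ m,\ 1/\sigma,\ \|\bar\mu\|_\infty,\ \|\Sigma\|,\ \delta^q\lambda_1\}.
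$$

The family is accessed through an *equation solver*. Given $c\in\mathbb Z^m$ and $b\in\mathbb Z$, it returns some $x\in\mathcal F$ with $c^Tx=b$ or reports that none exists. It is *pseudo-polynomial* if its running time is polynomial in $m$ and $\|c\|_\infty$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\tilde O$ hides polylogarithmic factors.

### 1.1 Relationship to other models and results

For $q=2$, MR is robust optimization under general ellipsoidal uncertainty (Ben-Tal and Nemirovski 1998). It also models the minimization of Gaussian Value-at-Risk. For independent costs, approximation schemes are known (Nikolova 2010).

Objectives that depend on a fixed number of linear forms can be handled with an equation solver (Papadimitriou and Yannakakis 2000, Berstein and Onn 2008). We use their device of merging several equations into one. Exact methods for convex quadratic *maximization* also exploit fixed rank (see Soltanalian and Mousavi 2026). The running times of these approaches are exponential in the rank.

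Beier and Vöcking (2006) showed that, for linear objectives, smoothed polynomial time corresponds to randomized pseudo-polynomial time. Their argument extends the isolation lemma of Mulmuley, Vazirani and Vazirani (1987): the optimum is separated in value from the second-best solution. Later work treats low-rank quasi-concave minimization (Kelner and Nikolova 2007), a fixed number of objectives (Brunsch and Röglin 2015), and stability radii (Friedlander 2026). Chatterjee and Ray (2024) study packing numbers of near-optimal sets in random optimization problems. To our knowledge, no subexponential smoothed bound was available for MR with a general full-rank covariance matrix.

Three ideas from other areas inform our approach. Alternating sketches and linearizations is used for convex least squares by Pilanci and Wainwright (2016). Treating the top eigenspace exactly and the remainder at random is the principle of Hutch++ (Meyer et al. 2021). The Gaussian width of a set of gradients is used as a complexity measure by Eldan (2018).

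### 1.2 Scientific contributions

All upper bounds below concern the perturbation model (2).

- We give an exact scheme for MR. With a pseudo-polynomial equation solver, it stops with probability at least $1-\eta$ in time $(L/\eta)^{O(\kappa_q+\log((\log L)/\eta))}$, where
$$
\kappa_1=\min_{0\le\ell\le m}\Big\{\ell+\frac\delta\sigma\Big(n\sum_{j>\ell}\lambda_j^2\Big)^{1/2}\Big\},\qquad
\kappa_2=\min_{0\le\ell\le m}\Big\{\ell+\frac\delta\sigma\Big(\sum_{j>\ell}\lambda_j\Big)^{1/2}\Big\}. \tag{3}
$$
For $q=2$, the price of the discarded components is thus the square root of the unexplained variance, measured in units of $\sigma/\delta$.
- We prove matching lower bounds for acyclic shortest paths and assignments under the randomized Exponential Time Hypothesis (ETH). Take variances at most one, $\Sigma=I$, $\delta=m^{q-2}$ and polynomially bounded means. If $\lambda_j\le mj^{-\tau}$ for a fixed rational $\tau\ge1$, the logarithm of the smoothed complexity is $m^{q/(2\tau+q)}$, up to polylogarithmic factors. The case $\tau=1$ imposes no condition beyond the bound on the variances.
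- We prove the isolation theorem on which the scheme rests. It holds for every finite family and every unperturbed part of the objective, and it has no explicit dependence on the dimension.
- We obtain bounds in terms of the solution size. For $q=2$, bounded variances, constant $\delta$ and $\sigma$, and polynomially bounded data, an $n\times n$ assignment problem is solved with high probability in time $2^{\tilde O(n^{2/3})}$.

### 1.3 Organization of the paper

Section 2 describes and analyzes the scheme. Section 3 applies it to specific problems. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 PCA-based reformulation and exact solution

Truncation alone is not exact under (2). Take $\mathcal F=\{\mathbf 0,\mathbf 1\}$, $\mathcal C=\Sigma=I$, $\bar\mu=0$, $q=2$ and $\delta=1$, and keep $\ell\le m/2$ coordinate directions. The truncated model errs whenever $-\sqrt m<\mu^T\mathbf 1<-\sqrt\ell$, which has probability above $0.08$.

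We therefore use the components to partition $\mathcal F$ into cells, and linearize the full risk term inside each cell. The aim is to make the linearization error between two solutions of a cell smaller than the larger of their optimality gaps.

### 2.1 A reformulation

Replacing $\mathcal C$ by $\delta^q\mathcal C$, we assume $\delta=1$ in the scheme and its analysis. Let $U$ be the $m\times m$ matrix with rows $\sqrt{\lambda_j}\,v_j^T$. Let $U_\ell$ consist of its first $\ell$ rows, and let $R$ be $U$ with these rows set to zero. Then

$$
f(x)=\mu^Tx+\rho(x),\qquad \rho(x)=\|Ux\|^{2/q},\qquad \|Ux\|^2=\|U_\ell x\|^2+\|Rx\|^2 .
$$

Let $x^*$ be an optimal solution, $f^*=f(x^*)$, and $\operatorname{gap}(x)=f(x)-f^*$.

A subgradient of $\rho$ at $x$ is $a(x)=2\mathcal Cx$ for $q=1$. For $q=2$ we take $a(x)=\mathcal Cx/\|Ux\|$, or $a(x)=0$ if $Ux=0$. The *linearization error* is

$$
B(x,x')=\rho(x')-\rho(x)-a(x)^T(x'-x)\ \ge 0 .
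$$

**Lemma 1** *Let $d=x-x'$. If $q=1$, then $B(x,x')=\|Ud\|^2$. If $q=2$ and $s=\max\{\|Ux\|,\|Ux'\|\}$, then $B(x,x')=0$ when $s=0$, and otherwise*

$$
B(x,x')\le2\min\{s,\ \|Ud\|,\ \|Ud\|^2/s\}.
$$

**Proof.** The case $q=1$ follows by expansion. Let $q=2$. If $Ux'=0$, then $B=0$. If $Ux=0$, then $B=s=\|Ud\|$. Otherwise $B=\|Ux'\|(1-\cos\theta)\le2s$, where $\theta$ is the angle between $Ux$ and $Ux'$.

If $\theta\ge\pi/2$, then $\|Ud\|\ge s$. If $\theta<\pi/2$, then $\|Ud\|\ge s\sin\theta$ and $1-\cos\theta\le\sin^2\theta$. In both cases $B\le2\|Ud\|^2/s$. The middle bound is the geometric mean of the other two. □

### 2.2 An exact approach

The parameters are integers $0\le\ell\le m$ and $k\ge1$, and a probability $\eta\in(0,1/2]$. If $k>m$, we enumerate $\{0,1\}^m$. One solver call tests whether $x\in\mathcal F$, since $x$ is the only binary solution $x'$ of $(2x-\mathbf 1)^Tx'=\|x\|_1$. From now on, let $k\le m$.

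Let $Z$ be the least power of two with $Z\ge100L^2/\eta$. The rounded tangent at $x$ is

$$
h_x(x')=\rho(x)-a(x)^Tx+Z^{-3}\big\lfloor Z^3(\mu+a(x))\big\rfloor^Tx' .
$$

For every $x'\in\mathcal F$, it satisfies

$$
f(x')-B(x,x')-Z^{-2}\le h_x(x')\le f(x'). \tag{4}
$$

The scheme has three steps.

1. **Branch.** Draw a $k\times m$ matrix $G$ with independent standard Gaussian entries. Stack $U_\ell$, $GR$ and $G$ into a matrix $A$. Partition $\mathcal F$ into *cells* according to the value of $\lfloor Z^3A\rfloor x$.
2. **Linearize.** In each nonempty cell, choose any $x_0$. Unless the cell is a singleton, for $i=0,\dots,2\log_2Z$ let $x_{i+1}$ minimize $h_{x_i}$ over the members of the cell other than $x_i$.
3. **Certify.** Let $\hat x$ be the best solution visited in any cell. A cell is *closed* if it is a singleton or if $h_{x_i}(x_{i+1})>f(\hat x)$ for some $i$. If all cells are closed, return $\hat x$. Otherwise, solve the problem by enumeration.

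By (4), a closed cell contains no solution better than $\hat x$, so the output is always optimal. Also, $A$ has at most $3m$ rows, so two solutions in the same cell satisfy

$$
\|A(x-x')\|\le\sqrt{3m}\;mZ^{-3}\le Z^{-2}. \tag{5}
$$

The next proposition gives conditions under which enumeration is avoided.

**Proposition 1** *Suppose that*

$$
1/Z\le\operatorname{gap}(x)\le Z\qquad\text{for all }x\in\mathcal F\setminus\{x^*\}, \tag{6}
$$

*and that any two distinct solutions in the same cell satisfy*

$$
B(x,x')\le\tfrac14\max\{\operatorname{gap}(x),\operatorname{gap}(x')\}. \tag{7}
$$

*Then $\hat x=x^*$ and all cells are closed.*

**Proof.** Fix a cell that is not a singleton. We claim that some iteration satisfies

$$
h_{x_i}(x_{i+1})\ge f^*+Z^{-2}. \tag{8}
$$

Suppose that (8) fails at $i$, and let $\Gamma=\max\{\operatorname{gap}(x_i),\operatorname{gap}(x_{i+1})\}$. The two solutions are distinct, so $\Gamma\ge1/Z$. By (4) and (7),

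$$
\operatorname{gap}(x_{i+1})<B(x_i,x_{i+1})+2Z^{-2}\le\Gamma/2 .
$$

Hence $\operatorname{gap}(x_i)=\Gamma\ge1/Z$ and $\operatorname{gap}(x_{i+1})<\operatorname{gap}(x_i)/2$. If (8) failed at every iteration, then for $i=2\log_2Z$ we would have $1/Z\le\operatorname{gap}(x_i)<2^{-i}Z=1/Z$. This proves the claim.

In the cell of $x^*$, inequality (8) forces $x_i=x^*$, since otherwise $h_{x_i}(x_{i+1})\le h_{x_i}(x^*)\le f^*$. If that cell is a singleton, $x^*$ is visited as well. Thus $\hat x=x^*$, and (8) closes every cell that is not a singleton. □

We now count the work, assuming $\|\mu\|_1\le Z$ and $\|A\|_F\le Z$. Since $\|a(x)\|\le2L^2$, all rounded coefficients are $Z^{O(1)}$. There are therefore $Z^{O(\ell+k)}$ possible cells.

To compute $x_{i+1}$, we try every value of the rounded objective and every positive Hamming distance from $x_i$. This distance is an affine function on $\{0,1\}^m$. Each trial is a system of $\ell+2k+2$ integer equations, which we merge into one by treating the equations as digits in a sufficiently large base $Z^{O(1)}$. The same method finds $x_0$ or detects an empty cell. Apart from the final enumeration, the number of operations, the number of solver calls and the coefficients passed to the solver are all $Z^{O(\ell+k)}$.

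We take the spectral decomposition as given and describe the scheme in real arithmetic. The margins in (6) and (8) are at least $Z^{-2}$, so it suffices to evaluate the rounded and compared quantities to $O(\log Z)$ digits.

### 2.3 Isolation of the near-optimal solutions

Condition (7) involves exponentially many pairs, so we need a geometric description of the near-optimal solutions. Let $\gamma_t$ be the density of $N(0,tI)$ on $\mathbb R^m$, and let $g\sim N(0,I)$. The *Gaussian width* and the *Wills functional* of a nonempty compact set $Y$ are

$$
w(Y)=\mathbb E\max_{y\in Y}g^Ty,\qquad W(Y)=\int\max_{y\in Y}\gamma_1(z-y)\,dz .
$$

We use two published results. The first is due to McMullen (1991); see also Vitale (1996) and Mourtada (2023). For compact convex $Y$,

$$
W(Y)\le e^{w(Y)}. \tag{9}
$$

The second is the inequality of Gordon (1988), combined with Gaussian concentration. If $S$ is a nonempty closed subset of the unit sphere and $G$ is a $k\times m$ standard Gaussian matrix, then for every $u>0$,

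$$
\Pr\Big(\min_{\theta\in S}\|G\theta\|<\sqrt{k-1}-w(S)-\sqrt{2u}\Big)\le e^{-u}. \tag{10}
$$

In this subsection, $\mathcal F'\subset\mathbb R^m$ is any nonempty finite set, $\rho:\mathcal F'\to\mathbb R$ is any function, and $M$ is any $m\times m$ matrix. All three are fixed before $\mu$ is drawn from (2). Let $\mathcal N_\Delta$ be the set of points of $\mathcal F'$ at which $\mu^Tx+\rho(x)$ is within $\Delta$ of its minimum over $\mathcal F'$. Put

$$
\Omega=w(\Sigma^{-1/2}M^TM\mathcal F').
$$

**Theorem 1** *For all $\Delta,t>0$,*

$$
\mathbb E\,W\big(t^{-1/2}M\operatorname{conv}\mathcal N_\Delta\big)\le\exp(\Delta/t+\Omega).
$$

**Proof.** For a probability vector $\pi$ on $\mathcal F'$, write $x_\pi=\sum_x\pi_xx$ and $\rho_\pi=\sum_x\pi_x\rho(x)$. Let

$$
e_\mu(\pi)=\mu^Tx_\pi+\rho_\pi-\min_{x\in\mathcal F'}\{\mu^Tx+\rho(x)\}\ \ge0 .
$$

For $\nu\in\mathbb R^m$, let $\pi(\nu)$ minimize

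$$
\nu^Tx_\pi+\rho_\pi+\tfrac12\|Mx_\pi\|^2, \tag{11}
$$

and put $y(\nu)=Mx_{\pi(\nu)}$. By strict convexity of the squared norm, $y(\nu)$ does not depend on the minimizer chosen. By compactness, it is continuous in $\nu$.

Fix $\mu$ and $z\in\mathbb R^m$, and set $\nu=\mu-M^Tz$. The function $e_\mu(\pi)+\frac12\|z-Mx_\pi\|^2$ differs from (11) by a term independent of $\pi$. It is therefore minimized by $\pi(\nu)$. Since $e_\mu(\pi(\nu))\ge0$, every $\pi$ satisfies

$$
e_\mu(\pi)+\tfrac12\|z-Mx_\pi\|^2\ge\tfrac12\|z-y(\nu)\|^2 .
$$

If $\pi$ is supported on $\mathcal N_\Delta$, then $e_\mu(\pi)\le\Delta$, and so $\gamma_t(z-Mx_\pi)\le e^{\Delta/t}\gamma_t(z-y(\nu))$. Maximizing over such $\pi$ and integrating over $z$ gives

$$
W\big(t^{-1/2}M\operatorname{conv}\mathcal N_\Delta\big)\le e^{\Delta/t}\int\gamma_t\big(z-y(\mu-M^Tz)\big)\,dz. \tag{12}
$$

Let $\varphi$ be the density of $\mu$. In the expectation of the last integral, substitute $\nu=\mu-M^Tz$ for fixed $z$, and then $\zeta=z-y(\nu)$ for fixed $\nu$. Both substitutions are translations. By Tonelli's theorem, the expectation equals

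$$
\iint\varphi\big(\nu+M^T\zeta+M^Ty(\nu)\big)\,\gamma_t(\zeta)\,d\nu\,d\zeta .
$$

Since $y(\nu)\in M\operatorname{conv}\mathcal F'$, this is at most

$$
\int\gamma_t(\zeta)\int\max_{x\in\operatorname{conv}\mathcal F'}\varphi\big(\nu+M^T\zeta+M^TMx\big)\,d\nu\,d\zeta .
$$

The inner integral does not depend on $\zeta$. An affine change of variables shows that it equals $W(\Sigma^{-1/2}M^TM\operatorname{conv}\mathcal F')$, which is at most $e^\Omega$ by (9). Together with (12), this proves the theorem. □

It follows that about $\Omega$ random linear forms determine the image under $M$ of a $\Delta$-optimal solution to within $\sqrt\Delta$. The number of forms does not depend on $\Delta$.

**Proposition 2** *Let $\Delta>0$, $u\ge1$ and $k\ge100(\Omega+u)$. Let $G$ be a $k\times m$ standard Gaussian matrix independent of $\mu$. With probability at least $1-2e^{-u}$,*

$$
\|M(x-x')\|^2\le\Delta+\|GM(x-x')\|^2\qquad\text{for all }x,x'\in\mathcal N_\Delta .
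$$

**Proof.** Put $K=\Omega+u$, $t=\Delta/K$ and $Y=t^{-1/2}M\operatorname{conv}\mathcal N_\Delta$. By Theorem 1 and Markov's inequality, $W(Y)\le e^{2K}$ with probability at least $1-e^{-u}$. Fix such a $\mu$.

The set $Y'=(Y-Y)/\sqrt2$ satisfies $W(Y')\le W(Y)^2$. To see this, apply the orthogonal change of variables $\zeta=(z-z')/\sqrt2$, $\zeta'=(z+z')/\sqrt2$ to obtain

$$
W(Y)^2=\iint\max_{y,y'\in Y}\gamma_1\Big(\zeta-\frac{y-y'}{\sqrt2}\Big)\gamma_1\Big(\zeta'-\frac{y+y'}{\sqrt2}\Big)\,d\zeta'\,d\zeta .
$$

For each $\zeta$, keep only a pair that maximizes the first factor, and integrate over $\zeta'$. What remains is $W(Y')$. Jensen's inequality now gives

$$
\mathbb E\max_{y\in Y'}\big(g^Ty-\tfrac12\|y\|^2\big)\le\ln W(Y')\le4K. \tag{13}
$$

Let $S$ be the set of unit vectors $\theta$ with $\sqrt{K/2}\,\theta\in Y'$. Suppose that $x,x'\in\mathcal N_\Delta$ and $\|M(x-x')\|^2>\Delta$. Then $M(x-x')/\sqrt{2t}$ belongs to $Y'$ and has norm above $\sqrt{K/2}$. Since $Y'$ is convex and contains the origin, the direction of $M(x-x')$ belongs to $S$.

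It thus suffices to show that $\|G\theta\|\ge1$ on $S$, and we may assume that $S$ is nonempty. By (13), $\sqrt{K/2}\,w(S)\le4K+K/4$, so $w(S)\le6.1\sqrt K$. By (10), with probability at least $1-e^{-u}$,

$$
\min_{\theta\in S}\|G\theta\|\ge\sqrt{99K}-6.1\sqrt K-\sqrt{2K}\ge1 .\qquad\square
$$

### 2.4 Smoothed bound analysis

We give two bounds on the number of random forms, stated for general $\delta$. The first measures the contribution of the discarded components to the gradient. With $\mathcal C_{>\ell}=\sum_{j>\ell}\lambda_jv_jv_j^T$, let

$$
\omega_\ell=w\Big(\{0\}\cup\Big\{\frac{\delta\,\Sigma^{-1/2}\mathcal C_{>\ell}\,x}{(x^T\mathcal Cx)^{(q-1)/2}}\ :\ x\in\mathcal F,\ x^T\mathcal Cx>0\Big\}\Big).
$$

The second uses the size of the solutions. With $v=\max_i\mathcal C_{ii}$ and $\Lambda=\ln(2m)$, let

$$
\omega'=n\,(\delta v/\sigma)^{1/2}\Lambda^{3/4}\quad(q=1),\qquad\qquad\omega'=\big(n\,\delta\sqrt v\,\Lambda/\sigma\big)^{2/3}\quad(q=2).
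$$

Finally, let $\mathcal D$ be the set of powers of two in $[1/(8Z),Z]$. Put $u=\ln(4|\mathcal D|^2/\eta)$, which is $O(\log((\log L)/\eta))$.

**Theorem 2** *Let $\mu$ be drawn from (2), let $0\le\ell\le m$, and let $\omega\ge\min\{\omega_\ell,\omega'\}$. Run the scheme with $k=\lceil40000(\omega+u)\rceil$. It always returns an optimal solution of MR. With probability at least $1-\eta$, its number of operations, its number of calls to the equation solver, and the coefficients in these calls are at most*

$$
(L/\eta)^{O(\ell+\omega+\log((\log L)/\eta))}.
$$

**Proof.** If $k>m$, enumeration meets the bound. Let $k\le m$, and normalize $\delta=1$, which changes neither $\omega_\ell$ nor $\omega'$. By Section 2.2, it suffices to establish (6), (7), $\|\mu\|_1\le Z$ and $\|A\|_F\le Z$.

*Magnitudes and condition (6).* We have $\mathbb E\|\mu\|_1\le2L^2$ and $\mathbb E\|A\|_F^2\le(k+1)\operatorname{tr}\mathcal C+km\le3L^3$. By Markov's inequality, $\|\mu\|_1\le Z/2$ and $\|A\|_F\le Z$, except with probability $\eta/4$. As $0\le\rho\le L^2$ on $\mathcal F$, all gaps are then at most $Z$.

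The lower bound in (6) follows from the classical isolation argument. If two distinct solutions have gap below $1/Z$, then for some coordinate $i$,

$$
\big|\min\{f(x):x\in\mathcal F,\ x_i=1\}-\min\{f(x):x\in\mathcal F,\ x_i=0\}\big|<1/Z .
$$

Given the other coordinates of $\mu$, this difference is $\mu_i$ plus a constant, and $\mu_i$ is Gaussian with variance $1/(\Sigma^{-1})_{ii}\ge\sigma^2$. A union bound gives probability at most $m/(\sigma Z)\le\eta/4$.

*Condition (7).* There are three cases. Each uses at most $|\mathcal D|^2$ events, each failing with probability at most $2e^{-u}$, for a total of at most $\eta/2$. Assume that these events and (6) hold.

Let $x\ne x'$ lie in the same cell. Put $d=x-x'$ and $\Gamma=\max\{\operatorname{gap}(x),\operatorname{gap}(x')\}\ge1/Z$. Choose $\Delta\in\mathcal D$ with $\Gamma\le\Delta<2\Gamma$.

*Case 1: $\omega\ge\omega_\ell$ and $q=1$.* Apply Proposition 2, for every $\Delta\in\mathcal D$, to $\mathcal F'=\mathcal F$ and $M=4R$. Here $\Omega\le16\omega_\ell$. We obtain $\|Rd\|^2\le\Delta/16+\|GRd\|^2$. By Lemma 1 and (5),

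$$
B(x,x')=\|U_\ell d\|^2+\|Rd\|^2\le\Gamma/8+Z^{-4}\le\Gamma/4 .
$$

*Case 2: $\omega\ge\omega_\ell$ and $q=2$.* For every $\Delta,\bar s\in\mathcal D$, apply Proposition 2 to

$$
\mathcal F'=\{x\in\mathcal F:\|Ux\|\le\bar s\},\qquad M=8R/\sqrt{\bar s},
$$

whenever $\mathcal F'$ is nonempty. These families do not depend on $\mu$. Each vector of $\Sigma^{-1/2}M^TM\mathcal F'$ is a vector from the definition of $\omega_\ell$, multiplied by a number in $[0,64]$. Hence $\Omega\le64\omega_\ell$.

Let $s=\max\{\|Ux\|,\|Ux'\|\}\le L$. If $s\le1/(8Z)$, Lemma 1 gives $B(x,x')\le2s\le\Gamma/4$. Otherwise, choose $\bar s\in\mathcal D$ with $s\le\bar s<2s$. Both solutions lie in the corresponding $\mathcal F'$. They are $\Delta$-optimal there, because the minimum over $\mathcal F'$ is at least $f^*$. Thus $\|Rd\|^2\le\bar s\Delta/64+\|GRd\|^2$. By Lemma 1 and (5),

$$
B(x,x')\le\frac2s\Big(\frac{\bar s\Delta}{64}+Z^{-4}\Big)\le\frac\Gamma8+16Z^{-3}\le\frac\Gamma4 .
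$$

*Case 3: $\omega\ge\omega'$.* We may assume $v>0$, since otherwise $B=0$. We start with the standard estimate for random sections of the $\ell_1$ ball. Put $\varepsilon^2=8v\Lambda/k$, and let $S$ consist of the directions of the vectors $Rz$ with $z\ne0$ and $\|Rz\|\ge\varepsilon\|z\|_1$.

The set $\varepsilon S$ lies in the convex hull of the columns of $R$ and their negatives. These have norm at most $\sqrt v$. If $S$ is nonempty, it follows that $w(S)\le\sqrt{2v\Lambda}/\varepsilon=\sqrt k/2$. By (10), $\|G\theta\|\ge1$ on $S$, except with probability $e^{-u}$. Consequently $\|Rd\|\le\max\{\varepsilon\|d\|_1,\|GRd\|\}$, and (5) gives

$$
\|Ud\|^2\le\varepsilon^2\|d\|_1^2+Z^{-4}.
$$

Since $\|d\|_1=\|d\|^2\le2n$, Lemma 1 yields

$$
B(x,x')\le\beta\|d\|^2+2Z^{-2},
$$

where $\beta=2n\varepsilon^2$ for $q=1$ and $\beta=2\varepsilon$ for $q=2$. In both cases $\beta\le L^3\le Z^2$.

Now apply Proposition 2, for every $\Delta\in\mathcal D$, to $\mathcal F'=\mathcal F$ and $M=4\sqrt\beta\,I$. Each coordinate of $\Sigma^{-1/2}g$ has variance at most $\sigma^{-2}$, so $\Omega\le16\beta n\sqrt{2\Lambda}/\sigma$. This bound equals $256\sqrt2\,\omega'^2/k$ for $q=1$ and $128\,\omega'^{3/2}/\sqrt k$ for $q=2$. As $k\ge\omega'$, both are at most $400\,\omega'$, so the proposition applies. It gives

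$$
\beta\|d\|^2\le\Delta/16+\beta\|Gd\|^2\le\Gamma/8+Z^{-2}.
$$

Therefore $B(x,x')\le\Gamma/8+3Z^{-2}\le\Gamma/4$. □

**Corollary 1** *With a pseudo-polynomial equation solver, MR under (2) is solved exactly, with probability at least $1-\eta$, in time $(L/\eta)^{O(\kappa_q+\log((\log L)/\eta))}$, where $\kappa_q$ is given by (3).*

**Proof.** For any matrix $M$, we have $\mathbb E\|M\Sigma^{-1/2}g\|\le\|M\|_F/\sigma$. For $q=1$, the bound $\|x\|\le\sqrt n$ gives $\omega_\ell\le\delta\sqrt n\,\|\mathcal C_{>\ell}\|_F/\sigma$. For $q=2$, the bound $\|\mathcal C_{>\ell}^{1/2}x\|^2\le x^T\mathcal Cx$ gives $\omega_\ell\le\delta\|\mathcal C_{>\ell}^{1/2}\|_F/\sigma$. Apply Theorem 2 with the index $\ell$ that attains (3). □

## 3 Application to paths, trees, assignments and routing

Dynamic programming gives a pseudo-polynomial equation solver for paths in acyclic digraphs. Such solvers also exist for spanning trees (Barahona and Pulleyblank 1987) and, with randomization, for perfect matchings (Mulmuley et al. 1987). A randomized solver is repeated until its total error probability is at most $\eta$. The output is then optimal with high probability rather than with certainty. In this section, "with high probability" means with probability at least $1-1/m$, which we obtain by taking $\eta=1/(2m)$.

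### 3.1 Bounded variances

**Corollary 2** *Let $q=2$. Assume (2), that $\delta$, $1/\sigma$ and all variances are $O(1)$, and that $L$ is polynomial in $N$. With high probability, MR is solved exactly*

1. *in time $2^{\tilde O(\min\{m^{1/2},\,N^{2/3}\})}$ for acyclic shortest paths, spanning trees and perfect matchings in graphs with $N$ vertices and $m$ edges;*
2. *in time $2^{N+\tilde O(N^{2/3})}$ for capacitated vehicle routing with $N$ customers, when the risk is the standard deviation of the total travel time.*

**Proof.** In all cases $n\le2N$, so $\omega'=\tilde O(N^{2/3})$. Also $\kappa_2=O(\sqrt m)$, by taking $\ell=0$. Theorem 2 and Corollary 1 give the first statement.

For routing, consider the dynamic program whose state consists of the set of served customers, the current vertex, the index of the current vehicle and the accumulated value of $c^Tx$. For each state, it stores the least possible load of the current vehicle. This is an equation solver with running time $2^N\operatorname{poly}(N,\|c\|_\infty)$, and Theorem 2 applies. □

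In this routing model, arbitrary correlations thus cost only a factor $2^{o(N)}$ over the classical dynamic program. The model of Rostami et al. (2018) instead sums the variances of the individual routes. It is an instance of MR with $q=1$, vehicle-indexed arc variables and a block-diagonal covariance matrix. For $\delta=O(1/N)$, the same proof gives time $2^{N+\tilde O(\sqrt N)}$, provided that the means are perturbed separately for each vehicle.

### 3.2 Estimated means

Sampling error can supply the perturbation. The exponent then requires no assumption on the variances or on the decay of the spectrum.

**Corollary 3** *Let $q=2$, let $\mathcal C\succ0$ be known, and let $\mu$ be the average of $p$ independent observations from $N(\bar\mu,\mathcal C)$. Define $L$ using $\Sigma=\mathcal C/p$ and $\sigma^2=\lambda_m/p$. Given a bound $H\ge\ln(|\mathcal F|+1)$ and a pseudo-polynomial equation solver, MR is solved exactly, with probability at least $1-\eta$, in time*

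$$
(L/\eta)^{O(\delta\sqrt{pH}+\log((\log L)/\eta))}.
$$

**Proof.** Every nonzero vector in the definition of $\omega_0$ has norm $\delta\sqrt p$. The set has at most $|\mathcal F|+1$ elements, so $\omega_0\le\delta\sqrt{2pH}$. Apply Theorem 2 with $\ell=0$. □

## 4 Complexity results

We now show that the exponents (3) are optimal on natural classes of instances. Fix a rational $\tau\ge1$. Let $\mathcal I(q,\tau)$ be the class of instances with

$$
\Sigma=I,\qquad\|\bar\mu\|_\infty\le m^{O(1)},\qquad\delta=m^{q-2},\qquad\mathcal C_{ii}\le1,\qquad\lambda_j\le mj^{-\tau}\quad\text{for all }i,j .
$$

This choice of $\delta$ makes the risk term at most $m$ for both values of $q$. For $\tau=1$, the last condition already follows from $\operatorname{tr}\mathcal C\le m$.

The randomized ETH states that, for some $c>0$, no bounded-error randomized algorithm solves 3-SAT on $N$ variables in time $O(2^{cN})$. In the lower bounds, an algorithm sees the whole graph and reads the digits of real inputs on demand.

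**Theorem 3** *Let $\alpha=q/(2\tau+q)$. Consider MR on $\mathcal I(q,\tau)$, either for paths in acyclic digraphs or for perfect matchings in bipartite graphs.*

1. *An optimal solution can be found with probability at least $1-1/m$ in time $2^{O(m^\alpha\log m)}$.*
2. *Under the randomized ETH, there is a constant $c$ such that no algorithm finds an optimal solution with probability at least $1/2$ on every instance in time $2^{m^\alpha/(\log m)^c}$. The probability is over $\mu$ and the algorithm's random choices.*
3. *Under the same hypothesis, the unperturbed problem, with $\mu=\bar\mu$, cannot be solved in time $2^{o(m)}$.*

**Proof.** *Statement 1.* By Corollary 1, it suffices to show that $\kappa_q=O(m^\alpha)$. Take $\ell=\lceil m^\alpha\rceil$. For $q=1$, the second term in (3) is $O((m\ell^{1-2\tau})^{1/2})$. For $q=2$, it is $O((m\ell^{1-\tau})^{1/2})$, where we use $\operatorname{tr}\mathcal C\le m$ if $\tau=1$. Both expressions are $O(m^\alpha)$.

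*Statement 2.* For a formula with three literals per clause, let $r$ be the number of variables plus twice the number of clauses. We use the following standard consequence of the sparsification lemma (Impagliazzo et al. 2001), the quasi-linear PCP theorem (Dinur 2007), and degree reduction (Papadimitriou and Yannakakis 1991). Under the randomized ETH, there are constants $c_1$, $d\ge2$ and $\varepsilon\in(0,1)$ such that no bounded-error algorithm running in time $2^{r/(\log r)^{c_1}}$ distinguishes satisfiable formulas from those in which every assignment violates at least $\varepsilon r$ clauses. This holds even when each variable occurs at most $d$ times.

Add two slack variables $s,s'$ for each clause, so that there are $r$ variables in all. Encode an assignment by the vector $z\in\{0,1\}^{2r}$ of the values of all literals. For the clause $l_1\vee l_2\vee l_3$, consider the linear form

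$$
z_{l_1}+z_{l_2}+z_{l_3}-2z_s-z_{\bar s}-z_{s'} .
$$

It equals the number of true literals minus $1+z_s+z_{s'}$. The slack variables can make it zero if the clause is satisfied, and it is at most $-1$ otherwise. Let $D$ be the matrix of these forms. Its absolute row sums are at most $7$ and its absolute column sums are at most $d$, so $\|D\|^2\le7d$.

Put $\varepsilon'=\varepsilon/(14d)$. Let $b\ge2$ be the least integer for which $m=2rb$ satisfies

$$
m^\alpha\ge200\,r/\varepsilon'^2. \tag{14}
$$

Then $m^\alpha=\Theta(r)$. Connect $r$ gadgets in series, each consisting of two parallel paths of $b$ arcs, one for each literal. For matchings, use $r$ disjoint cycles of length $2b$ instead. In either case, the feasible solutions are exactly the vectors $x=z\otimes\mathbf 1_b$, where $z$ encodes an assignment. Set

$$
\bar\mu=m\mathbf 1,\qquad\lambda=m^{1-\alpha\tau},\qquad\mathcal C=\frac{\lambda}{7d}\,D^TD\otimes\frac{\mathbf 1_b\mathbf 1_b^T}{b}.
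$$

This matrix has rank at most $r\le m^\alpha$ and norm at most $\lambda$, so $\lambda_j\le mj^{-\tau}$ for all $j$. Its diagonal entries are at most $\lambda/b=2r\,m^{-\alpha\tau}\le1$. Hence the instance belongs to $\mathcal I(q,\tau)$.

We have $x^T\mathcal Cx=\lambda b\|Dz\|^2/(7d)$. If $z$ violates at least $\varepsilon r$ clauses, the risk term of $x$ is therefore at least

$$
\delta(\varepsilon'\lambda m)^{1/q}\ge\varepsilon'm^{(1+\alpha)/2}, \tag{15}
$$

where we used $\alpha\tau=q(1-\alpha)/2$.

All solutions have the same unperturbed mean. Their perturbed means differ by at most $X$, the sum over the $2r$ literals of the absolute total perturbation on the $b$ corresponding edges. Since $\mathbb EX\le2r\sqrt b=\sqrt{2rm}$, Markov's inequality and (14) show that, with probability at least $0.9$,

$$
X<10\sqrt{2rm}\le\varepsilon'm^{(1+\alpha)/2}.
$$

Suppose that this event occurs and that the formula is satisfiable. Some solution has zero risk, so every optimal solution has risk term at most $X$. By (15), its assignment violates fewer than $\varepsilon r$ clauses.

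Given an algorithm for MR, sample $\mu$, run the algorithm, and accept if its output encodes an assignment violating fewer than $\varepsilon r$ clauses. A satisfiable formula is accepted with probability at least $0.4$, and a formula of the other kind is never accepted. Three repetitions give bounded error. Since $m^\alpha=\Theta(r)$, the statement follows with $c=c_1+1$.

*Statement 3.* By the sparsification lemma, satisfiability cannot be decided in time $2^{o(r)}$. Apply the same construction to the formula itself, with $b=2$, $\lambda=m^{1-\tau}$, and $d\ge2$ a bound on its numbers of occurrences. Then $m=4r$, and $\mathcal C$ meets the conditions of $\mathcal I(q,\tau)$. Without perturbation, an optimal solution has zero risk if and only if the formula is satisfiable. □

Table 1 lists the resulting exponents.

**Table 1:** The exponent $\alpha$ for which the logarithm of the smoothed complexity is $m^\alpha$, up to polylogarithmic factors, in the setting of Theorem 3.

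| Risk term | Variances at most 1 | In addition, $\lambda_j\le mj^{-\tau}$ |
|---|---|---|
| Standard deviation | $1/2$ | $1/(\tau+1)$ |
| Variance divided by $m$ | $1/3$ | $1/(2\tau+1)$ |

## 5 Conclusions

When the mean costs carry Gaussian noise, principal components, random linear forms and tangent approximations combine into an exact method for full-rank mean–risk problems. Given a pseudo-polynomial equation solver, the exponent of its running time is governed by the spectral quantities (3). Under the randomized ETH, these quantities are optimal up to polylogarithmic factors for acyclic paths and assignments on the classes $\mathcal I(q,\tau)$.

The scheme is a complexity result, and its constants are too large for direct use. We have not proved that (3) is optimal for every individual spectrum, in particular for spectra with a long flat tail. Nor have we proved that the exponent $2/3$ in Corollary 2 is optimal. Both questions remain open, as does the extension to other noise distributions.
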